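# Maximum Flows in Series-Parallel Generalized Processing Networks: A Short Proof and a Linear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, each edge has a capacity and may carry at most a prescribed fraction of the flow that leaves its tail. Holzhauser, Krumke, and Thielen proved that a maximum flow can be computed in $\mathcal{O}(m\cdot(n+\log m))$ time if the network is two-terminal series-parallel with $n$ nodes and $m$ edges. We derive this theorem from two short lemmas and improve the bound to $\mathcal{O}(m)$ arithmetic operations. The first lemma also yields a short proof that their augmenting algorithm solves the same problem, for positive capacities, in $\mathcal{O}(m^2)$ time.

## 1 Introduction

The traditional maximum flow problem is easy on series-parallel graphs: a parallel composition adds two capacities, and a series composition takes their minimum. Flow ratios seem to break this rule, since the capacity of a subgraph now depends on the flow on other edges that leave its source.

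The rule is restored if we regard the capacity of a subgraph as a function of the *total* outflow of its source. The maximum flow value is then the largest fixed point of a formula made of sums and minima. This fixed point can be found without computing the function that the formula describes.

### 1.1 Previous Work

The model is due to Holzhauser, Krumke, and Thielen (2017). We refer to its presentation in Chapter 6 of Holzhauser (2016), abbreviated [H]. The central exact result of that chapter is that the problem is solvable in strongly polynomial time on series-parallel graphs. It comes in two forms.

- Theorem 6.37 of [H] gives the bound $\mathcal{O}(m\cdot(n+\log m))$. Its proof classifies parallel edges by their tight constraints and computes the breakpoints of a concave function of the flow on the *remaining* edges at their tail. It then replaces subgraphs by equivalent sets of edges while maintaining a sorted order.
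- Theorem 6.31 of [H] gives the bound $\mathcal{O}(m^2)$ for an augmenting algorithm. Optimality is shown by a uniqueness lemma, the construction of a cut, and a sequence of contractions.

We are not aware of other proofs of these results. The results of [H] on other graph classes and on integral flows are not treated here.

Our search procedure is an instance of prune and search (Megiddo, 1983). Its pruning rules and the use of one median test per round are adapted from the maximum-mean subtree algorithm of Carlson and Eppstein (2006), which builds on Klau et al. (2003). We prove the version that we need in full. Our contribution is the fixed-point description of the flow problem and the two proofs that it makes possible.

### 1.2 Outline

After fixing the notation in Section 2, we describe the maximum flow value as a fixed point in Section 3. In Section 4.1, we compute this fixed point, which completes the proof of the main theorem. Section 4.2 treats the augmenting algorithm and is not needed for the main theorem. Table 1 in Section 5 compares the proofs.

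## 2 Preliminaries

Let $G=(V,E)$ be a directed multigraph with $n$ nodes, $m$ edges, a source $s$, and a sink $t$. Each edge $e$ has an integral *capacity* $u_e\ge 0$ and a rational *flow ratio* $\alpha_e\in(0,1]$. We write $\delta^+(v)$ for the set of edges that leave $v$.

**Definition 2.1 (Flow):**
A *flow* is a function $x\colon E\to\mathbb{R}_{\ge0}$ that satisfies flow conservation at each node other than $s$ and $t$, as well as
$$x_e\le u_e\qquad\text{and}\qquad x_e\le\alpha_e\cdot\sum_{e'\in\delta^+(v)}x_{e'}\qquad\text{for each } e=(v,w)\in E.$$
Its value $\operatorname{val}(x)$ is the net inflow of $t$. ◁

**Definition 2.2 (Series-parallel graph):**
A single edge is series-parallel, with its tail as source and its head as sink. If $A$ and $B$ are series-parallel, then so are

- the *parallel composition* $A\mid B$, which identifies the two sources and the two sinks, and
- the *series composition* $A\circ B$, which identifies the sink of $A$ with the source of $B$. ◁

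From now on, $G$ is series-parallel with terminals $s$ and $t$. We fix a binary decomposition tree of $G$. The subgraphs that correspond to its $2m-1$ nodes are called *components*, and $s_H$ denotes the source of a component $H$.

**Definition 2.3 (Closed component, block):**
A component is *closed* if it is $G$ or the second factor $B$ of a component $A\circ B$. Cutting the decomposition tree above each closed component partitions it into subtrees, called *blocks*, whose roots are the closed components. ◁

Compositions only identify terminals. Hence, every edge of $G$ at the middle node of $A\circ B$ either enters that node in $A$ or leaves it in $B$. Consequently, a closed component $K$ contains all of $\delta^+(s_K)$. These edges are the leaves of its block, and every component in this block has the source $s_K$.

As in [H], arithmetic operations and comparisons take unit time. We use two standard algorithms: a decomposition tree can be found in $\mathcal{O}(m)$ time (Valdes et al., 1982), and a median of $k$ numbers can be found in $\mathcal{O}(k)$ time (Blum et al., 1973).

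## 3 Structural Results

For each component $H$, we define a function $f_H$ on $[0,\infty)$ and a number $c_H$ by
$$f_e(z)=\min\{u_e,\alpha_e z\},\qquad f_{A\mid B}=f_A+f_B,\qquad f_{A\circ B}=\min\{f_A,c_B\},\tag{1}$$
$$c_H=\max\{z\ge0: z\le f_H(z)\}.$$
Intuitively, $f_H(z)$ is the amount that $H$ can carry if $z$ units leave $s_H$ in total. By induction, $f_H$ is continuous, concave, nonnegative, and bounded, with $f_H(0)=0$. Thus, $c_H$ exists and
$$\{z\ge 0: z\le f_H(z)\}=[0,c_H].\tag{2}$$

For a flow $x$, let $x(H)$ denote the amount that leaves $s_H$ on edges of $H$, and let $z_H$ denote the amount that leaves $s_H$ on all edges of $G$. Flow conservation gives $x(G)=z_G=\operatorname{val}(x)$ and
$$x(A\circ B)=x(A)=x(B)=z_B.\tag{3}$$

**Lemma 3.1:**
The maximum flow value in $G$ is $c_G$. Given the values $c_K$ of all closed components, a maximum flow can be computed in $\mathcal{O}(m)$ time.

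**Proof:** We first show by induction that every flow satisfies $x(H)\le f_H(z_H)$. For an edge, this restates its two constraints. For $A\mid B$, we add the inequalities for $A$ and $B$. For $H=A\circ B$, the inequality for $A$ gives $x(H)\le f_A(z_H)$. By (3), the one for $B$ gives $x(H)\le f_B(x(H))$, that is, $x(H)\le c_B$. This completes the induction, and the case $H=G$ yields $\operatorname{val}(x)\le c_G$.

Conversely, we assign to each component $H$ a pair $(y,z)$ with $0\le y\le f_H(z)$. We start with $(c_G,c_G)$ at $G$ and pass a pair $(y,z)$ down as follows:

- At $A\mid B$, let $y'=\min\{y,f_A(z)\}$. Assign $(y',z)$ to $A$ and $(y-y',z)$ to $B$.
- At $A\circ B$, assign $(y,z)$ to $A$ and $(y,y)$ to $B$.

By (1) and (2), the required inequalities are preserved. Let $x_e$ be the first entry of the pair of $e$. By induction from the leaves, $x$ sends exactly $y$ units through a component with pair $(y,z)$ and conserves flow at its inner nodes.

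The second entry is constant on each block and equals the first entry of the block's root $K$, which is the total outflow of $s_K$. Hence, $x_e\le f_e(z)$ expresses both constraints of $e$, and $x$ is a flow of value $c_G$.

On entering a block, we compute all of its values $f_H(z)$ in one bottom-up pass through that block. The total time is therefore $\mathcal{O}(m)$. □

## 4 Algorithms for Series-Parallel Graphs

### 4.1 A Linear-Time Approach

It remains to compute the values $c_K$. We write $[y]:=\min\{0,y\}$. An *expression* is a formula
$$\ell+[\varphi_1]+\dots+[\varphi_r]\qquad(r\ge0),$$
where $\ell$ is an affine function of $z$ and the $\varphi_i$ are again expressions. We store it as a rooted tree with one further node for each pair of brackets. A *bracket* $\big[\ell+[\varphi_1]+\dots+[\varphi_r]\big]$ has the *affine part* $\ell$ and the *children* $[\varphi_1],\dots,[\varphi_r]$.

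**Lemma 4.1:**
Let $\varphi$ be an expression with $k\ge1$ brackets such that $\{z\ge0:z\le\varphi(z)\}=[0,c]$. Then $c$ can be computed in $\mathcal{O}(k)$ time.

**Proof:** We maintain a closed interval $I\ni c$, initially $[0,\infty)$, and simplify the expression without changing its values on $I$. We can then always decide whether $\mu\le c$ for a given $\mu$. For $\mu\in I$, we evaluate the current expression. Otherwise, the position of $\mu$ relative to $I$ gives the answer.

Consider a round that starts with $k$ brackets. As in any forest, at least $k/2$ of them have at most one child. Take a median $\mu$ of the zeros of their nonconstant affine parts, if there are any. Intersect $I$ with $[\mu,\infty)$ if $\mu\le c$, and with $(-\infty,\mu]$ otherwise. At least half of these zeros now lie outside the interior of $I$. We can thus mark at least $k/4$ brackets that have at most one child and whose affine part $\ell$ satisfies $\ell\le0$ throughout $I$ or $\ell\ge0$ throughout $I$.

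A marked bracket can be removed by one of the identities
$$
\begin{aligned}
[\ell]&=\ell, &\qquad \big[\ell+[\psi]\big]&=\ell+[\psi] &&\qquad\text{if }\ell\le0,\\
[\ell]&=0, &\qquad \big[\ell+[\psi]\big]&=[\ell+\psi] &&\qquad\text{if }\ell\ge0.
\end{aligned}
$$
The last identity is trivial for $\psi\le0$, and both of its sides vanish for $\psi>0$.

Each identity splices the bracket out of the tree in constant time and adds $\ell$ to at most one other affine part. We unmark the bracket that receives $\ell$, if any. All other marked brackets keep their affine parts and still have at most one child. Repeating this until no mark is left removes at least $k/8$ brackets.

A round takes $\mathcal{O}(k)$ time, so all rounds together take $\mathcal{O}\big(k\sum_{i\ge0}(7/8)^i\big)=\mathcal{O}(k)$ time. In the end, the expression is an affine function $\ell$, and $c$ is the largest $z\in I$ with $z\le\ell(z)$. □

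**Theorem 4.2:**
A maximum flow in a series-parallel generalized processing network can be computed in $\mathcal{O}(m)$ time.

**Proof:** In bracket notation, (1) reads
$$f_e=u_e+[\alpha_ez-u_e],\qquad f_{A\mid B}=f_A+f_B,\qquad f_{A\circ B}=c_B+[f_A-c_B].$$
We process the blocks from the bottom to the top. When we reach the block with root $K$, the values $c_B$ of all closed components below it are known. The three rules then build an expression for $f_K$ with at most one bracket per node of the block. Each rule takes constant time if children are kept in linked lists.

By (2) and Lemma 4.1, we obtain $c_K$ in time linear in the size of the block. The block sizes sum to $2m-1$, and Lemma 3.1 provides the flow. □

If the medians are simply found by sorting, the running time is $\mathcal{O}(m\log m)$, which is still within the bound of [H, Theorem 6.37].

**Remark 4.3 (Encoding lengths):**
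The algorithm is strongly polynomial. To see this, let $D$ be the product of the denominators of the flow ratios. Each affine piece of $f_K$ has the form $U+az$, where $a$ is a sum of flow ratios and $U$ is a sum of capacities and values $c_B$ of closed components below $K$. The piece immediately to the right of $c_K$ gives $c_K=U/(1-a)=DU/N_K$ for an integer $N_K\in\{1,\dots,D\}$.

By induction, the denominator of $c_K$ divides the product of the $N_B$ over all closed $B\subseteq K$. The numbers $c_K\le\sum_e u_e$ thus have a common denominator of at most $D^n$. The coefficients in Lemma 4.1 are signed sums of $\mathcal{O}(m)$ such numbers and inputs, and the test points are quotients of two coefficients. In Lemma 3.1, each block enlarges the common denominator by a factor of at most $D$. ◁

### 4.2 The Augmenting Algorithm

We now show that (1) also gives a short analysis of the algorithm of [H, Section 6.5.1]. That algorithm starts from a flow that is positive on every edge. In this subsection, we therefore assume that all capacities are positive and, as in [H, Assumption 6.3], that $\sum_{e\in\delta^+(v)}\alpha_e\ge1$ for each $v\ne t$.

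We first recall the algorithm. In a flow $x$, an edge $e$ is of *type $u$* if $x_e=u_e$ and of *type $\alpha$* if $x_e=\alpha_ez_e<u_e$. Let $\alpha_x(e)$ be $0$ for type $u$, $\alpha_e$ for type $\alpha$, and $1$ otherwise. Moreover, let
$$\alpha_x(A\mid B)=\min\{1,\alpha_x(A)+\alpha_x(B)\},\qquad \alpha_x(A\circ B)=\begin{cases}\alpha_x(A)&\text{if }\alpha_x(B)=1,\\0&\text{otherwise.}\end{cases}$$

The initial flow splits at each node in proportion to the flow ratios. Its value is positive but so small that no edge is of type $u$. As long as $\alpha_x(G)=1$, the algorithm gives the *share* $1$ to $G$ and passes each positive share $q$ down the tree:

- $A\mid B$ gives $\min\{q,\alpha_x(A)\}$ to $A$ and the rest to $B$.
- $A\circ B$ gives $q$ to $A$ and $1$ to $B$.

All remaining components have share $0$. By induction, the share of $H$ is at most $\alpha_x(H)$. Let $d\colon E\to\mathbb{R}_{\ge0}$ send one unit from $s$ to $t$, splitting at each node according to the shares of the outgoing edges. The algorithm replaces $x$ by $x+\lambda d$ for the largest feasible $\lambda$. Each iteration takes $\mathcal{O}(m)$ time.

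The next lemma follows the counting argument of [H]. We include it to keep the proof self-contained.

**Lemma 4.4:**
The algorithm performs at most $2m$ augmentations.

**Proof:** Call an edge *dead* if it lies in a component $H$ with $\alpha_x(H)=0$. Call any other edge *tight* if it is of type $\alpha$, and *slack* otherwise. For closed $B$, the value $\alpha_x(B)$ depends only on the flow within $B$. By induction, whether $\alpha_x(H)=0$ depends only on the flow within $H$. Since $d$ vanishes on such a component, dead edges stay dead.

We claim that, at each node, the tight outgoing edges precede the slack ones in the left-to-right order of the tree. This holds initially, when all or none of the outgoing edges are of type $\alpha$. An augmentation can change types only at a node $v$ through which $d$ passes. Let $H$ be a component with source $v$ whose proper ancestors all have positive $\alpha_x$-value. Induction on $H$ gives
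$$\alpha_x(H)=\min\Big\{1,\sum_{e\in H\cap\delta^+(v),\ e\text{ not dead}}\alpha_x(e)\Big\}.$$
Hence, the non-dead edges at $v$ are served from left to right, each up to $\alpha_x(e)$, until the total share $1$ is used up.

The ratios of the tight edges sum to at most $1$, because the outflow of $v$ is positive. So each tight edge gets the share $\alpha_e$ and stays tight or dies. Any remainder goes to the first slack edge, and the other slack edges stay slack or die. This proves the claim and shows that edges only move forward in the order slack, tight, dead.

It also shows that no constraint that holds with equality limits $\lambda$. The maximal step therefore turns a strict constraint of an edge with $d_e>0$ into an equality, which moves that edge forward. This happens at most twice per edge. □

**Theorem 4.5:**
Consider a series-parallel generalized processing network with positive capacities whose flow ratios sum to at least one at each node $v\neq t$. The augmenting algorithm computes a maximum flow in $\mathcal{O}(m^2)$ time.

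**Proof:** The running time follows from Lemma 4.4. For optimality, we show by induction that
$$\alpha_x(H)<1\quad\Longrightarrow\quad f_H(z)\le x(H)+\alpha_x(H)\cdot(z-z_H)\quad\text{for all }z\ge0.\tag{4}$$
For closed $H$, we have $z_H=x(H)$. Substituting $z=c_H$ then gives $(1-\alpha_x(H))(c_H-x(H))\le0$, that is, $c_H\le x(H)$.

For an edge of type $u$ or $\alpha$, the right-hand side of (4) is $u_e$ or $\alpha_ez$, respectively. For $A\mid B$, we have $\alpha_x(H)=\alpha_x(A)+\alpha_x(B)<1$ and add the two inequalities. Now let $H=A\circ B$. If $\alpha_x(B)=1$, the claim follows from $f_H\le f_A$. Otherwise, $\alpha_x(H)=0$ and, since $B$ is closed, $f_H\le c_B\le x(B)=x(H)$.

The algorithm stops with $\alpha_x(G)<1$. Thus, $\operatorname{val}(x)\ge c_G$, and $x$ is maximum by Lemma 3.1. □

## 5 Conclusion

With the total outflow of a node as the parameter, the maximum flow problem in series-parallel generalized processing networks reduces to the recursion (1). The resulting proof of the main theorem needs no edge types, breakpoint formulas, sorted orders, or replacement of subgraphs. Its running time is optimal, since the output has $m$ entries.

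| Result on series-parallel graphs | Supporting statements in [H] | This paper |
|---|---|---|
| Maximum flow in $\mathcal{O}(m\cdot(n+\log m))$ time ([H, Theorem 6.37]) | 6.18–6.20 and 6.32–6.36 | **Theorem 4.2:** $\mathcal{O}(m)$ time, from Lemmas 3.1 and 4.1 |
| Augmenting algorithm in $\mathcal{O}(m^2)$ time ([H, Theorem 6.31]) | 6.11, 6.18, and 6.20–6.30 | **Theorem 4.5:** same bound, from Lemmas 3.1 and 4.4 and inequality (4) |

Table 1: The two theorems and the statements on which their proofs rest.

The recursion relies on the fact that a component meets the rest of the graph only in its two terminals. It does not extend as it stands to general acyclic graphs, where the problem is at least as hard as solving packing LPs [H, Theorem 6.15].

## References

M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan (1973). Time bounds for selection. *Journal of Computer and System Sciences* 7, 448–461.

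J. Carlson and D. Eppstein (2006). The weighted maximum-mean subtree and other bicriterion subtree problems. *Proc. SWAT 2006*, 400–410. arXiv:cs/0503023.

[H] M. Holzhauser (2016). Generalized processing networks. Chapter 6 of *Generalized Network Improvement and Packing Problems*. Springer. DOI 10.1007/978-3-658-16812-4_6.

M. Holzhauser, S. O. Krumke, and C. Thielen (2017). Maximum flows in generalized processing networks. *Journal of Combinatorial Optimization* 33. DOI 10.1007/s10878-016-0031-y.

G. W. Klau, I. Ljubić, P. Mutzel, U. Pferschy, and R. Weiskircher (2003). The fractional prize-collecting Steiner tree problem on trees. *Proc. ESA 2003*, LNCS 2832, 691–702.

N. Megiddo (1983). Linear-time algorithms for linear programming in $\mathbb{R}^3$ and related problems. *SIAM Journal on Computing* 12, 759–776.

J. Valdes, R. E. Tarjan, and E. L. Lawler (1982). The recognition of series parallel digraphs. *SIAM Journal on Computing* 11, 298–313.
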